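\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Harmonic Price of Private Feedback\\ in Multiuser Opportunistic Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing delay is studied for $K$ secondary users that share $N$ independent, identical continuous time Markov channels under collision constraints. The users have constant arrival rates and may agree on any protocol in advance, but each observes only primary activity and its own binary acknowledgements. It is shown that no policy gives every user a delay tail exponent above $N\Lambda(1/H_K)$, where $H_K$ is the $K$th harmonic number and $\Lambda$ is an explicit concave function with $\Lambda(0)=0$. For one channel, a weighted form of this bound is the exact region of delay exponents in the limit of light traffic, and hence of tight collision constraints. For $K\ge N$, equal rates and any fixed load per channel below capacity, the optimal common exponent has order $\min\{1,N/H_K\}$. By comparison, overheard acknowledgements give order one when $N$ divides $K$, and private feedback policies that avoid collisions among secondary users give at most order $N/K$.
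\\[0.2em]
{\em Index terms}---Effective bandwidth region, multiuser opportunistic access, delay exponent, decentralized control, converse bounds.
\end{abstract}

\section{Introduction}

We study the delay of several secondary users that transmit in the idle periods of licensed channels. The users must respect a limit on collisions with the primary users, and they have no control channel on which to coordinate.

For one secondary user, Chen, Tong and Zhao \cite{CTZ} showed that a tight collision constraint makes the optimal effective bandwidth equal to the optimal throughput. Their policy counts acknowledgements (ACKs) and takes every opportunity while the count lags behind a target. They close by remarking that similar results can be obtained for the multiuser effective bandwidth region. For throughput, the passage to several users is indeed free: an orthogonal schedule fixed in advance is optimal under tight constraints \cite{CT11}.

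Delay behaves differently. A user that has gone without an ACK for a long time does not know how many others are in the same position. If it is alone, it should always transmit. If there are $j$ such users, each should transmit about once in $j$ slots. Its observations are the same in all these cases, so one behavior must serve for every $j$. We show that the cost of this compromise is governed by the harmonic number $H_K=1+\frac12+\cdots+\frac1K$.

\subsection{Summary of Results and Contribution}

A user has delay exponent $\delta$ if its delay exceeds $d$ slots with probability about $e^{-\delta d}$. At arrival rate $a$, its queue length tail then decays at rate $\delta/a$. A bound on delay exponents is therefore a bound on the effective bandwidth region. All results concern constant arrivals and independent, identical channels.

First, we prove a converse for all policies with private ACKs, all rates and all collision constraints (Theorem \ref{thm:conv}). With the exponents in decreasing order,
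\[
\delta_1+\frac{\delta_2}{2}+\cdots+\frac{\delta_j}{j}\le NH_j\,\Lambda(1/H_j),\qquad j=1,\dots,K,
\]
where $\Lambda$ is given in closed form in (\ref{eq:Lambda}).

Second, for $N=1$ these inequalities describe the exact region in the light traffic limit, for every $K$ and all channel parameters (Theorem \ref{thm:region}). The region is approached by a policy with reserved service and harmonic contention (RS-HC). For one channel and tight constraints, this locates the point at which the identity between effective bandwidth and throughput in \cite{CTZ} ceases to hold for $K$ users (Corollary \ref{cor:eb}).

Third, for $K\ge N$, equal rates and any fixed load per channel below capacity, the optimal common exponent has order $\min\{1,N/H_K\}$, uniformly in $N$ and $K$ (Theorem \ref{thm:scale}). Thus order $\log K$ channels are necessary and sufficient to keep the exponent away from zero. The loss is due to the privacy of the ACKs: if they are overheard and $N$ divides $K$, the exponent does not decay with $K$ (Proposition \ref{prop:public}). Orthogonal policies with private ACKs reach only $O(N/K)$, so for fixed $N$ and large $K$ a good policy must let secondary users collide.

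\subsection{Related Work}

The multiuser throughput region is studied by Chen and Tong \cite{CT11}. Their earlier paper \cite{CT10} is the closest to ours. It gives inner and outer bounds on the effective bandwidth region and treats the single user corner points for two channels. An ALOHA based policy is analyzed through a fluid model in \cite{WZT}, and the effective capacity of one cognitive link is computed in \cite{AG}. Large deviations of queues under a scheduler that sees all of them are treated in \cite{SR,YSED}. We know of no earlier converse on delay exponents that accounts for the privacy of feedback.

A logarithmic cost for isolating one member of an unknown set is familiar from broadcast and wake-up in radio networks \cite{BGI,KM,JS,FFM} and from unique coverage \cite{DFHS}. We borrow from that literature the idea of averaging over all scales of the set size. There the unknown set is part of the input, and a round robin of $K$ slots isolates a member with certainty. Here all users are active and their traffic is known. The unknown set is created by rare primary behavior, and the loss persists at arbitrarily long delays. The weights that give the exact constant are the classical cycle probabilities of a random permutation.

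Switching on a backlog follows the debt rules of \cite{HBK,CTZ}. For unequal exponents we use online gradient ascent \cite{Zin} to implement Blackwell approachability, as in \cite{ABH}. Our proofs do not rely on any result of \cite{CTZ}.

\section{Network Model}

There are $N$ independent stationary channels. Each alternates between idle (0) and busy (1) periods, which are exponential with rates $\lambda$ and $\mu$, respectively. Slots have length $T$. At the start of a slot, each of the $K$ users senses the primary state of one channel without error, and may send one packet on it if it is idle. We write $[j]=\{1,\dots,j\}$.

A \emph{cell} is a pair of a channel and a slot. It is \emph{clear} if the channel is idle throughout the slot, and it is a \emph{candidate} if the channel is idle at both ends of the slot. A transmission succeeds if and only if its cell is clear and no other user transmits in that cell. Put
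\[
v=\frac{\mu}{\lambda+\mu},\qquad q=e^{-\lambda T},\qquad
p_{00}=v+(1-v)e^{-(\lambda+\mu)T},\qquad p_{11}=1-v+ve^{-(\lambda+\mu)T},
\]
and let $h=-\log(1-q/p_{00})\in(0,\infty)$. The \emph{skeleton} is the collection of channel states at slot boundaries. By the Markov property,
\begin{equation}\label{eq:bridge}
\text{given the skeleton, the candidates fail to be clear independently, each with probability }e^{-h}.
\end{equation}
The channel parameters enter our bounds through the function
\begin{equation}\label{eq:Lambda}
\Lambda(x)=-\log\frac{p_{00}e^{-hx}+p_{11}+\sqrt{(p_{00}e^{-hx}-p_{11})^2+4(1-p_{00})(1-p_{11})}}{2}.
\end{equation}

\subsection{Effective Bandwidth and Delay Exponents}

User $k$ receives $a_k\in(0,1]$ packets per slot. Let $R_k(t)$ indicate that it succeeds in slot $t$. Its backlog is $Q_k(t)=\max\{Q_k(t-1)+a_k-R_k(t),0\}$, with $Q_k(0)=0$. The age of its oldest data is $Q_k(t)/a_k$, and its \emph{delay exponent} is
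\[
\delta_k=\liminf_{d\to\infty}-\frac1d\log\sup_t\Pr(Q_k(t)\ge a_kd).
\]
A buffer size $b_k$ and an overflow probability $\epsilon_k$ call for the decay rate $\theta_k=\log(1/\epsilon_k)/b_k$. (The parameter in \cite{CTZ} is $-\theta_k$.) The \emph{effective bandwidth region} is the closure of the set of rate vectors for which some admissible policy has $\delta_k\ge\theta_ka_k$ for all $k$.

\subsection{Collision Constraints}

A cell is \emph{used} if some user transmits in it. A used cell that is not clear is a collision with the primary user. As in \cite{CTZ}, a policy is \emph{admissible} if, on each channel, the expected number of these collisions per slot is at most $\gamma(1-vq)$ in the long run.

Given the past, a used cell is clear with probability $q$. Admissibility therefore means that each channel is used in a long run expected fraction at most $\tau/q$ of the slots, where
\[
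\tau=\frac{\gamma q(1-vq)}{1-q}.
\]
Even under central control, the throughput of a channel is at most $r^*=\min\{\tau,vq\}$. For equal rates $a_k=a$, we call $r=Ka/N$ the \emph{load}.

\subsection{Opportunistic Access Policies}

The users know all parameters, have distinct identities, and share a clock and a random seed that is independent of the channels. The actions of a user are an arbitrary function of the seed, its own sensing results and its own past ACKs. Sensing precedes transmission, so it reveals nothing about other secondary users. A missing ACK does not reveal the cause of the failure. Every policy is of this \emph{private feedback} type, except in Proposition \ref{prop:public}.

A policy is \emph{orthogonal} if almost surely no two users transmit in the same cell. For equal rates, $\delta^*(K,N,r)$ denotes the supremum of $\min_k\delta_k$ over admissible policies.

\section{The Harmonic Bound and Optimality of RS-HC}

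For $s>0$, define $\kappa=\kappa(s)\in(0,1)$ and the load factor $\varphi$ by
\[
e^{-h\kappa}=e^{-h}+(1-e^{-h})e^{-s},\qquad
\varphi(r)=\sup_{s>0}\ \kappa(s)\Big(1-\frac{sr}{\Lambda(\kappa(s))}\Big).
\]
Lemma \ref{lem:Lambda} shows that $\varphi(r)>0$ for $r<vq$, and that $\varphi(r)\to1$ as $r\to0$.

\subsection{The RS-HC Policy and the Main Theorems}

Let $K\ge N$. Time is divided into frames of $m$ slots. A frame has a reserved part of $\beta m$ slots, followed by a contention part of $L=(1-\beta)m$ slots. Here $\beta\in(0,1)$ is rational, and $m$ is chosen so that all block lengths below are integers. In each frame the seed relabels the channels uniformly at random. Let $Q_{k,f}$ be the backlog of user $k$ at the start of frame $f$.

\emph{Reserved service.} The reserved part consists of $K$ equal blocks. In block $j$, channel $i$ belongs to user $i+j \bmod K$. The owner transmits whenever it senses the channel idle, until it has delivered $\lfloor Q_{k,f}\rfloor$ packets in the frame.

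\emph{Contention.} The contenders in frame $f$ are the users in $S_f=\{k:Q_{k,f}\ge B\}$, where $B\ge2m+1$. A \emph{design} splits the contention part into $J$ equal blocks. In each block it assigns disjoint, possibly empty groups of users to the channels, and gives each channel a finite cyclic list of subsets of its group.

The members of a group sense their channel throughout the block. They keep a common pointer into the list, which starts at the first entry and advances after each candidate cell. When the channel is sensed idle, the contenders in the current entry transmit. The design may change between frames as a function of information known to all users.

The basic list is the \emph{harmonic list} on $[j]$. It contains $(|X|-1)!\,(j-|X|)!$ copies of each nonempty $X\subseteq[j]$.

\begin{theorem}\label{thm:conv}
For all $N$, $K$ and arrival rates, every private feedback policy satisfies, under every numbering of the users,
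\begin{equation}\label{eq:conv}
\sum_{k=1}^j\frac{\delta_k}{k}\le NH_j\,\Lambda(1/H_j),\qquad j=1,\dots,K.
\end{equation}
In particular, $\min_k\delta_k\le N\Lambda(1/H_K)$. If the policy is also orthogonal, then $\min_k\delta_k\le N\Lambda(1/K)$.
\end{theorem}

\begin{theorem}\label{thm:region}
Let $N=1$ and $\varepsilon>0$. There is $a_0>0$, depending only on $\varepsilon$, $K$, $\lambda T$ and $\mu T$, with the following property. Suppose that $d_1\ge\cdots\ge d_K\ge0$ satisfy
\begin{equation}\label{eq:region}
\sum_{k=1}^j\frac{d_k}{k}\le H_j\,\Lambda(1/H_j),\qquad j=1,\dots,K.
\end{equation}
Then for every $\gamma$ and all rates with $\max_ka_k\le a_0$ and $\sum_ka_k<\tau$, some admissible RS-HC policy has $\delta_k\ge d_k-\varepsilon$ for all $k$.
\end{theorem}

When the constraint is tight enough that $\tau\le a_0$, Theorem \ref{thm:region} covers the whole interior of the throughput region.

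\begin{theorem}\label{thm:scale}
For $K\ge N$ and equal rates with load $0<r<r^*$,
\begin{equation}\label{eq:scale}
\varphi(r)\,\Lambda(1)\,\frac{N}{N+H_K}\ \le\ \delta^*(K,N,r)\ \le\ \min\Big\{\log\frac1{1-q},\ \frac{Nhvp_{00}}{H_K}\Big\}.
\end{equation}
For fixed $N$ and $r$,
\begin{equation}\label{eq:const}
\varphi(r)\le\liminf_{K\to\infty}\frac{\delta^*(K,N,r)\log K}{Nhvp_{00}}
\le\limsup_{K\to\infty}\frac{\delta^*(K,N,r)\log K}{Nhvp_{00}}\le1.
\end{equation}
\end{theorem}

The lower bound in (\ref{eq:scale}) is positive at every load below $r^*$, so privacy costs no throughput in this setting. We prove the converse first and then analyze RS-HC.

\subsection{The Converse}

Let $M_n$ be the number of candidates in $n$ consecutive slots of one channel, and let $G_n$ be the number of clear cells among them.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is concave and strictly increasing on $[0,1]$, with $\Lambda(0)=0$ and $\Lambda'(0)=hvp_{00}$. There is $C_0\ge1$ such that, for all $n$, all $x\in[0,1]$ and either initial state,
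\begin{equation}\label{eq:PF}
C_0^{-1}e^{-n\Lambda(x)}\le\E e^{-hxM_n}\le C_0e^{-n\Lambda(x)},\qquad
\E e^{-sG_n}\le C_0e^{-n\Lambda(\kappa(s))}.
\end{equation}
Moreover, $\varphi(r)>0$ for $r<vq$, and $\varphi(r)\to1$ as $r\to0$.
\end{lemma}

\begin{IEEEproof}
The expectation $\E e^{-hxM_n}$ is a row sum of the $n$th power of the positive matrix
\[
\begin{pmatrix}p_{00}e^{-hx}&1-p_{00}\\1-p_{11}&p_{11}\end{pmatrix},
\]
whose Perron root is $e^{-\Lambda(x)}$. Its Perron vector is positive and continuous in $x$, which gives the two bounds on $\E e^{-hxM_n}$. By (\ref{eq:bridge}), $\E e^{-sG_n}=\E e^{-h\kappa M_n}$.

The function $\Lambda$ is the limit of the concave functions $-\frac1n\log\E e^{-hxM_n}$. It is strictly increasing because the Perron root is strictly increasing in each entry. At $x=0$ the root is $1$, with left vector $(v,1-v)$ and right vector $(1,1)$, so its derivative is $-hvp_{00}$.

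As $s\to0$, we have $h\kappa/s\to q/p_{00}$ and hence $\Lambda(\kappa)/s\to vq$. As $s\to\infty$, we have $\kappa\to1$. These two limits give the claims about $\varphi$.
\end{IEEEproof}

For nonempty $S\subseteq[j]$, let $y_S=(|S|-1)!\,(j-|S|)!/j!$.

\begin{lemma}\label{lem:harm}
For every nonempty $X\subseteq[j]$ and every $k\in[j]$,
\[
\sum_{S:\,|S\cap X|=1}y_S=1,\qquad\sum_{S:\,\min S=k}y_S=\frac1k,\qquad\sum_Sy_S=H_j.
\]
Hence every nonempty subset of $[j]$ meets exactly a fraction $1/H_j$ of the entries of the harmonic list in a single element.
\end{lemma}

\begin{IEEEproof}
The beta integral gives $y_S=\int_0^1u^{|S|}(1-u)^{j-|S|}\,du/u$. To find the weight of a family of nonempty sets, we may therefore include each element independently with probability $u$ and integrate the probability of the family against $du/u$. The first sum is $\int_0^1|X|(1-u)^{|X|-1}du=1$. The second is $\int_0^1(1-u)^{k-1}du=1/k$. Summing over $k$ gives the third.
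\end{IEEEproof}

\begin{lemma}\label{lem:starve}
Let $F_k(n)$ be the event that user $k$ has no success in slots $1,\dots,n$. Every private feedback policy satisfies, for all $n$ and all $j\le K$,
\begin{equation}\label{eq:starve}
\prod_{k=1}^j\Pr(F_k(n))^{1/k}\ge\big(\E e^{-hM_n/H_j}\big)^{NH_j}.
\end{equation}
If it is orthogonal, then also $\prod_{k=1}^K\Pr(F_k(n))\ge(\E e^{-hM_n/K})^{NK}$.
\end{lemma}

\begin{IEEEproof}
Condition on the seed and the skeleton. The \emph{starved run} of a user is the sequence of actions it takes if it never receives an ACK. This run is determined by the seed and the skeleton. For a cell $z$ in the first $n$ slots, let $X_z$ be the set of users in $[j]$ whose starved runs transmit in $z$. For nonempty $S\subseteq[j]$, let $U_S$ count the candidates $z$ with $|X_z\cap S|=1$.

Suppose that none of these $U_S$ cells is clear. We claim that no member of $S$ succeeds. If this is true before slot $t$, all members of $S$ follow their starved runs in slot $t$. Consider a transmission by one of them. Its cell is not a candidate, or is shared with another member of $S$, or is one of the $U_S$ cells. The transmission fails in each case, whatever the users outside $S$ do. The claim follows by induction, and (\ref{eq:bridge}) gives
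\begin{equation}\label{eq:US}
\E e^{-hU_S}\le\Pr(F_{\min S}(n)).
\end{equation}

Let $M$ count the candidates on all channels in the first $n$ slots. By Lemma \ref{lem:harm}, a candidate $z$ contributes $1$ to $\sum_Sy_SU_S$ if $X_z\neq\emptyset$, and $0$ otherwise. Thus $\sum_Sy_SU_S\le M$. Independence of the channels and H\"older's inequality with weights $y_S/H_j$ give
\[
\big(\E e^{-hM_n/H_j}\big)^N=\E e^{-hM/H_j}
\le\E\prod_S\big(e^{-hU_S}\big)^{y_S/H_j}
\le\prod_S\big(\E e^{-hU_S}\big)^{y_S/H_j}.
\]
Inserting (\ref{eq:US}) and grouping the sets by their minimum proves (\ref{eq:starve}).

For an orthogonal policy, take $j=K$. Given the seed and the skeleton, there is positive probability that no cell in the first $n$ slots is clear, and then all users follow their starved runs. Hence $|X_z|\le1$ almost surely, and $\sum_kU_{\{k\}}\le M$. Now apply H\"older's inequality to the singletons, with weights $1/K$.
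\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
On $F_k(n)$ we have $Q_k(n)=a_kn$, so $\delta_k\le\liminf_n-\frac1n\log\Pr(F_k(n))$. Take logarithms in Lemma \ref{lem:starve}, divide by $-n$, and use (\ref{eq:PF}).
\end{IEEEproof}

The proof remains valid if every user knows the entire skeleton in advance. It also applies when effective bandwidth is defined by the log moment generating function, as in \cite{CTZ}, because $\E\exp(-\theta_k\sum_{t\le n}R_k(t))\ge\Pr(F_k(n))$.

\subsection{Structural Properties of RS-HC}

Let $a=\max_ka_k$. Throughout this subsection, fix $s$ and $\beta$ such that
\begin{equation}\label{eq:stab}
sKa<\beta N\Lambda(\kappa),\qquad\kappa=\kappa(s).
\end{equation}
Let $\mathcal F_f$ contain the seed and the channel history up to and including the start of frame $f$. Define
\[
V_{k,f}=(Q_{k,f}-am-1)^+,\qquad V_f=\sum_kV_{k,f},\qquad\Delta_f=\sum_k(am-G_{k,f})^+,
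\]
where $G_{k,f}$ counts the clear cells reserved for user $k$ in frame $f$. Let $Y_f$ be the number of successes in the contention part of that frame.

\begin{lemma}\label{lem:res}
For all sufficiently large $m$, every $B\ge2m+1$ and every choice of designs,
\begin{equation}\label{eq:res}
V_{f+1}-V_f\le\Delta_f-Y_f,\qquad\E[e^{s\Delta_f}\mid\mathcal F_f]\le2,\qquad\E e^{sV_f}\le2.
\end{equation}
If $\sum_ka_k<N\tau$, the policy is admissible once $B$ is large enough.
\end{lemma}

\begin{IEEEproof}
If user $k$ delivers all $\lfloor Q_{k,f}\rfloor$ packets, then $V_{k,f+1}=0$. Otherwise it succeeds in all its clear reserved cells. In both cases
\begin{equation}\label{eq:lindley}
V_{k,f+1}\le(V_{k,f}+am-G_{k,f})^+.
\end{equation}
The backlog of a contender stays at least $m+1\ge am+1$ during the frame. For a contender, $V_{k,f+1}-V_{k,f}$ is therefore at most $am-G_{k,f}$ minus its contention successes. Summing over users gives the first inequality.

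Each user owns $N$ pairs of a channel and a block, each of length $\beta m/K$. Different users own different pairs. By (\ref{eq:PF}), the Markov property and independence of the channels, every $A\subseteq[K]$ satisfies
\[
\E\Big[\prod_{k\in A}e^{s(am-G_{k,f})}\,\Big|\,\mathcal F_f\Big]\le\rho^{|A|},\qquad
\rho=C_0^Ne^{m(sa-\beta N\Lambda(\kappa)/K)}.
\]
By (\ref{eq:stab}), $(1+\rho)^K\le3/2$ for large $m$. Using $e^{x^+}\le1+e^x$ and expanding the product gives $\E[e^{s\Delta_f}\mid\mathcal F_f]\le3/2$. The same expansion, applied to (\ref{eq:lindley}), gives
\[
\E[e^{sV_{f+1}}\mid\mathcal F_f]\le1+\big((1+\rho)^K-1\big)e^{sV_f}\le1+\tfrac12e^{sV_f}.
\]
Since $V_1=0$, the third inequality follows by induction.

A reserved transmission succeeds with conditional probability $q$, and deliveries cannot exceed arrivals. On average, at most $\sum_ka_k/q$ reserved cells are therefore used per slot. Contention cells are used only if $S_f\ne\emptyset$, which has probability at most $2e^{-s(B-m-1)}$. By the random relabeling, all channels have the same expected use. Each is thus used in a long run fraction at most $\sum_ka_k/(Nq)+2e^{-s(B-m-1)}$ of the slots. This is below $\tau/q$ for large $B$.
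\end{IEEEproof}

Let $U_f$ count the contention cells of frame $f$ that are candidates and have exactly one transmitter. A \emph{segment} $c$ is one channel during one contention block. Let $M_c$ be its number of candidates, and let $x_c(S)$ be the fraction of entries $X$ of its list with $|X\cap S|=1$. The candidates of a segment receive consecutive entries of the list. If all lists have length at most $P$, it follows that
\begin{equation}\label{eq:U}
U_f\ge\sum_c\big(x_c(S_f)M_c-P\big).
\end{equation}
The next lemma turns such bounds into delay exponents.

\begin{lemma}\label{lem:tail}
Let $m$ be as in Lemma \ref{lem:res}. Let $Z_f$ be determined by $\mathcal F_f$ and the skeleton of the contention part of frame $f$. Suppose that there are constants $g,C_1,C_2,C_3$ such that:
\begin{enumerate}
\item given the history up to the start of that contention part, $e^{Z_f}$ has mean at most $C_1$;
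\item for every interval $I$ of frames, on the event that $k\in S_f$ for all $f\in I$,
\[
\sum_{f\in I}(h\kappa U_f+Z_f)\ge(\kappa Lg-C_2)|I|-C_3.
\]
\end{enumerate}
Then $\delta_k\ge(1-\beta)\kappa g-(C_2+\log(2C_1))/m$.
\end{lemma}

\begin{IEEEproof}
Condition on the history up to the start of the contention part and on the skeleton of that part. All contention transmissions of the frame are then determined. By (\ref{eq:bridge}), the conditional mean of $e^{-sY_f}$ is $e^{-h\kappa U_f}$. Applying hypothesis 1) and then (\ref{eq:res}), we get
\[
\E\big[e^{s(\Delta_f-Y_f)+h\kappa U_f+Z_f}\mid\mathcal F_f\big]\le2C_1.
\]
If $I$ starts at frame $f_0$, then (\ref{eq:res}) gives $V_{f_0}+\sum_{f\in I}(\Delta_f-Y_f)\ge0$. Hence
\[
\E e^{\sum_{f\in I}(h\kappa U_f+Z_f)}
\le\E\Big[e^{sV_{f_0}}\prod_{f\in I}e^{s(\Delta_f-Y_f)+h\kappa U_f+Z_f}\Big]\le2(2C_1)^{|I|}.
\]
By hypothesis 2) and Markov's inequality, user $k$ contends throughout $I$ with probability at most
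\[
2e^{C_3}\exp\{-(\kappa Lg-C_2-\log(2C_1))|I|\}.
\]
Its backlog grows by at most $a_k$ per slot. Thus $Q_k(t)\ge a_kd$ forces it to contend throughout an interval of at least $(d-B/a_k)/m-1$ frames, and this interval is determined by $t$ and $d$. Letting $d\to\infty$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:design}
For $K\ge N$, equal rates with load $0<r<r^*$, and any fixed design,
\[
\delta^*(K,N,r)\ge\varphi(r)\min_{S\ne\emptyset}\Gamma(S),\qquad
\Gamma(S)=\frac1J\sum_c\Lambda(x_c(S)).
\]
\end{lemma}

\begin{IEEEproof}
Take
\[
Z_f=\sum_c\Big(\frac LJ\Lambda(\kappa x_c(S_f))-h\kappa x_c(S_f)M_c\Big).
\]
By (\ref{eq:PF}), hypothesis 1) of Lemma \ref{lem:tail} holds with $C_1=C_0^{NJ}$. Concavity gives $\Lambda(\kappa x)\ge\kappa\Lambda(x)$. Together with (\ref{eq:U}), this gives hypothesis 2) for every user, with $g=\min_{S\ne\emptyset}\Gamma(S)$, $C_2=hNJP$ and $C_3=0$.

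These constants do not depend on $m$ or $B$. Choose $m$ large, and then $B$ large enough for admissibility. This shows that $\delta^*\ge(1-\beta)\kappa g$. Condition (\ref{eq:stab}) reads $\beta>sr/\Lambda(\kappa)$, and optimizing over $\beta$ and $s$ gives the factor $\varphi(r)$.
\end{IEEEproof}

We can now prove the two remaining theorems.

\begin{IEEEproof}[Proof of Theorem \ref{thm:region}]
All users sense the single channel in every slot, so they all know the past skeleton. In frame $f$ we use one contention block, with the harmonic list on $[j_f]$. We choose $j_f$ by means of a probability vector $w_f$ on $[K]$, starting from the uniform vector.

Let $W_j=\sum_{k\le j}w_{f,k}$, and let $j_f$ be the smallest maximizer of $W_j/H_j$. Denote the maximum by $u_f$, so that $1/H_K\le u_f\le1$. We first show that
\begin{equation}\label{eq:half}
\sum_kw_{f,k}d_k\le\Lambda(u_f).
\end{equation}
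With $d_{K+1}=0$, summation by parts gives
\[
\sum_kw_{f,k}d_k=\sum_j(d_j-d_{j+1})W_j\le\psi(u_f),\qquad
\psi(u)=\sum_j(d_j-d_{j+1})\min\{uH_j,1\}.
\]
The function $\psi$ is linear between consecutive points $1/H_j$. At these points, (\ref{eq:region}) gives $\psi(1/H_j)=H_j^{-1}\sum_{k\le j}d_k/k\le\Lambda(1/H_j)$. Concavity of $\Lambda$ now gives (\ref{eq:half}).

Let $M^{(f)}$ count the candidates in the contention part of frame $f$, and define the vector $\zeta_f$ by
\[
\zeta_{f,k}=d_k-\mathbf 1\{k\le j_f\}\frac{hM^{(f)}}{LH_{j_f}}.
\]
Since $d_1\le\Lambda(1)\le h$, we have $|\zeta_{f,k}|\le h$. Fix $\eta>0$, and let $w_{f+1}$ be the Euclidean projection of $w_f+\eta\zeta_f$ onto the simplex. Every user can compute this vector. For the $k$th vertex $e_k$ of the simplex,
\[
\|w_{f+1}-e_k\|^2\le\|w_f-e_k\|^2+2\eta\big(\langle w_f,\zeta_f\rangle-\zeta_{f,k}\big)+\eta^2Kh^2.
\]
The simplex has squared diameter at most $2$, so summing over an interval $I$ yields
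\begin{equation}\label{eq:regret}
\sum_{f\in I}\big(\zeta_{f,k}-\langle w_f,\zeta_f\rangle\big)\le\frac1\eta+\frac{\eta Kh^2}{2}|I|.
\end{equation}

We apply Lemma \ref{lem:tail} with
\[
Z_f=\kappa L\langle w_f,\zeta_f\rangle=\kappa L\sum_kw_{f,k}d_k-h\kappa u_fM^{(f)}.
\]
Hypothesis 1) holds with $C_1=C_0$, by (\ref{eq:PF}), (\ref{eq:half}) and $\Lambda(\kappa u_f)\ge\kappa\Lambda(u_f)$.

Now suppose that $k\in S_f$, and put $P=K!\,H_K$. If $k\le j_f$, then Lemma \ref{lem:harm} and (\ref{eq:U}) give $U_f\ge M^{(f)}/H_{j_f}-P$. If $k>j_f$, then $\zeta_{f,k}=d_k$. In both cases $hU_f\ge L(d_k-\zeta_{f,k})-hP$. By (\ref{eq:regret}), hypothesis 2) holds with $g=d_k-\eta Kh^2/2$, $C_2=hP$ and $C_3=L/\eta$. Therefore
\[
\delta_k\ge d_k-\big(1-(1-\beta)\kappa\big)h-\frac{\eta Kh^2}{2}-\frac{hP+\log(2C_0)}{m}.
\]
Choose $\beta$ and $\eta$ small and $s$ large, so that the first two error terms are each at most $\varepsilon/3$. Set $a_0=\beta\Lambda(\kappa)/(2sK)$, which ensures (\ref{eq:stab}). Choose $m$ large enough for Lemma \ref{lem:res} and for the last term to be at most $\varepsilon/3$. Finally, choose $B$ large enough for admissibility.
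\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:scale}]
Given the past, a user succeeds in a slot with probability at most $q$. Hence $\Pr(F_k(n))\ge(1-q)^n$. Together with Theorem \ref{thm:conv}, the bound $\Lambda(x)\le hvp_{00}x$ and $H_K\sim\log K$, this gives all the upper bounds. For the lower bounds we apply Lemma \ref{lem:design} to two designs.

\emph{Design for (\ref{eq:scale}).} Draw a uniform permutation of $[K]$. If it has more than $N$ cycles, select $N$ of them uniformly, and otherwise select all of them. Give each selected cycle its own channel, with a list whose only entry is the set of users in the cycle. All probabilities here are rational, so finitely many blocks realize this distribution exactly.

A set $X$ is the support of a cycle with probability $y_X$, taken with $j=K$. Given this event, the number $C$ of other cycles has mean $H_{K-|X|}\le H_K$. The cycle is selected with probability $\min\{1,N/(1+C)\}\ge N/(N+C)$. By Jensen's inequality and Lemma \ref{lem:harm}, every nonempty $S$ satisfies
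\[
\Gamma(S)\ge\Lambda(1)\sum_{X:\,|X\cap S|=1}y_X\,\frac{N}{N+H_K}=\Lambda(1)\,\frac{N}{N+H_K}.
\]

\emph{Design for (\ref{eq:const}).} Fix an integer $n_0\ge1$ and a rational $\eta\in(0,1)$. Form a master list in which copies of the harmonic list on $[K]$ make up a fraction $1-\eta$ of the entries, and copies of the list of all $2^K$ subsets make up the rest. Use one block for each of the $N^K$ assignments of users to channels. Each channel runs the master list, with every entry intersected with its group.

If $1\le|S|\le n_0$, then in every block some group meets $S$, and its segment has $x_c(S)\ge\eta2^{-n_0}$. Thus $\Gamma(S)\ge\Lambda(\eta2^{-n_0})$, a positive number independent of $K$.

If $|S|>n_0$, the average number of groups that meet $S$ is at least $N(1-(1-1/N)^{n_0})$. By Lemma \ref{lem:harm}, each such group has $x_c(S)\ge(1-\eta)/H_K$. The two cases give
\[
\liminf_{K\to\infty}H_K\min_{S\ne\emptyset}\Gamma(S)\ge N\big(1-(1-1/N)^{n_0}\big)(1-\eta)\Lambda'(0).
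\]
Letting $n_0\to\infty$ and $\eta\to0$ proves (\ref{eq:const}).
\end{IEEEproof}

\begin{corollary}\label{cor:eb}
Let $N=1$, and fix $K$ and $d>0$. Give all users the decay rate $\theta=dK/\tau$, which asks for delay exponent $d$ at the throughput share $\tau/K$. Let $\mathrm{EB}^*$ be the largest common rate in the effective bandwidth region. Then
\[
\lim_{\gamma\to0}\frac{\mathrm{EB}^*}{\tau/K}=\min\Big\{1,\frac{\Lambda(1/H_K)}{d}\Big\}.
\]
If $d<\Lambda(1/H_K)$, then $\mathrm{EB}^*=\tau/K$ for all sufficiently small $\gamma$.
\end{corollary}

\begin{IEEEproof}
A user with a positive exponent has bounded mean backlog, so its throughput equals its arrival rate. Hence $\mathrm{EB}^*\le\tau/K$. Theorem \ref{thm:conv} gives $\theta\,\mathrm{EB}^*\le\Lambda(1/H_K)$.

Conversely, the targets $d_k=\Lambda(1/H_K)$ satisfy (\ref{eq:region}). Once $\tau\le a_0$, Theorem \ref{thm:region} gives $\mathrm{EB}^*\ge\min\{\tau/K,(\Lambda(1/H_K)-\varepsilon)/\theta\}$.
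\end{IEEEproof}

\subsection{Comparison with Overheard Acknowledgements}

\begin{proposition}\label{prop:public}
Suppose that every user hears all ACKs on the channel it senses. Let $N$ divide $K$, and let the rates be equal, with load $0<r<r^*$. There is an admissible policy under which every user has exponent at least
\[
\sup\{sr:\ s>0,\ sr<\Lambda(\kappa(s))\}.
\]
This quantity is positive, does not depend on $K$, and tends to $\Lambda(1)$ as $r\to0$. For $N=1$, no policy gives any user an exponent above $\Lambda(1)$.
\end{proposition}

\begin{IEEEproof}
Assign $K'=K/N$ users to each channel. They pass a token cyclically after each success. The holder transmits if it has a whole packet and senses the channel idle. Each channel is then used in an expected fraction at most $r/q$ of the slots, so the policy is admissible.

The backlogs in a group differ by at most one, and the holder has the largest. Let $W(t)$ be their sum. Whenever $W(t-1)\ge K'$, a clear cell in slot $t$ yields a success. Thus
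\[
W(t)\le K'+1+\max_{0\le n\le t}(rn-G_n),
\]
where $G_n$ counts the clear cells in the last $n$ slots. If $sr<\Lambda(\kappa(s))$, a union bound and (\ref{eq:PF}) give $\sup_t\Pr(W(t)\ge x)=O(e^{-sx})$. The event $Q_k(t)\ge ad$ implies $W(t)\ge rd-K'$, so $\delta_k\ge sr$.

The supremum is positive because $\Lambda(\kappa(s))/s\to vq$ as $s\to0$. Its limit follows by taking $s=\delta/r$ with $0<\delta<\Lambda(1)$. Finally, for $N=1$, any policy has $\Pr(F_k(n))\ge\Pr(G_n=0)=\E e^{-hM_n}$.
\end{IEEEproof}

For one channel and equal rates in the light traffic limit, privacy therefore reduces the optimal common exponent by exactly the factor $\Lambda(1)/\Lambda(1/H_K)$. By concavity, this factor is at most $H_K$. It tends to $H_K$ as $\mu T\to\infty$ with $\lambda T$ fixed, because then $\Lambda(x)\to x\log\frac1{1-q}$.

\section{Numerical Results}

Table \ref{tab:num} evaluates the light traffic exponents for one channel. The first two rows are for the memoryless limit $\mu T\to\infty$, in units of $\log\frac1{1-q}$. The last row uses the channel parameters of the simulations in \cite{CTZ}, namely $\lambda T=1/12$ and $\mu T=1/8$.

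\begin{table}[h]
\centering
\caption{Common delay exponent in light traffic, $N=1$}\label{tab:num}
\begin{tabular}{l|c|c|c}
 & Overheard ACKs & Private ACKs & Orthogonal (upper bound)\\
 & $\Lambda(1)$ & $\Lambda(1/H_K)$ & $\Lambda(1/K)$\\ \hline
Memoryless, $K=2$ & $1$ & $2/3$ & $1/2$\\
Memoryless, $K=100$ & $1$ & $0.193$ & $0.010$\\
Parameters of \cite{CTZ}, $K=100$ & $0.109$ & $0.103$ & $0.026$
\end{tabular}
\end{table}

On a memoryless channel, privacy costs a third of the exponent with only two users. On the slower channel of the last row, long busy periods are the main cause of delay, and privacy costs little at this value of $K$. Even there, harmonic contention attains about four times the exponent of any orthogonal policy with private ACKs.

\section{Conclusions}

Private acknowledgements limit how far the single user results of \cite{CTZ} extend to several users. The limit is a harmonically weighted bound on the delay exponents. It is exact for one channel in light traffic. For $K\ge N$ and equal rates, it combines with the single user bound to give the correct order at every fixed load below capacity.

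Our policies use long frames and high thresholds, and we have not optimized the prefactors of their delay tails. The exact region for several channels, and the exact constant in (\ref{eq:const}) at positive load, remain open.

\begin{thebibliography}{99}
\bibitem{CTZ} S. Chen, L. Tong, and Q. Zhao, ``Delay optimal multichannel opportunistic access,'' arXiv:1108.0128, 2011.
\bibitem{CT11} S. Chen and L. Tong, ``Maximum throughput region of multiuser cognitive access of continuous time Markovian channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 29, 2011.
\bibitem{CT10} S. Chen and L. Tong, ``Multiuser cognitive access of continuous time Markov channels: Maximum throughput and effective bandwidth regions,'' in \emph{Proc. Information Theory and Applications Workshop}, 2010.
\bibitem{WZT} S. Wang, J. Zhang, and L. Tong, ``Delay analysis for cognitive radio networks with random access: A fluid queue view,'' in \emph{Proc. IEEE INFOCOM}, 2010.
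\bibitem{AG} S. Akin and M. C. Gursoy, ``Effective capacity analysis of cognitive radio channels for quality of service provisioning,'' arXiv:0906.3888, 2009.
\bibitem{SR} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' \emph{Ann. Appl. Probab.}, vol. 11, 2001.
\bibitem{YSED} L. Ying, R. Srikant, A. Eryilmaz, and G. E. Dullerud, ``A large deviations analysis of scheduling in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{BGI} R. Bar-Yehuda, O. Goldreich, and A. Itai, ``On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization,'' \emph{J. Comput. Syst. Sci.}, vol. 45, 1992.
\bibitem{KM} E. Kushilevitz and Y. Mansour, ``An $\Omega(D\log(N/D))$ lower bound for broadcast in radio networks,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{JS} T. Jurdzi\'nski and G. Stachowiak, ``Probabilistic algorithms for the wake-up problem in single-hop radio networks,'' \emph{Theory Comput. Syst.}, vol. 38, 2005.
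\bibitem{FFM} M. Farach-Colton, R. J. Fernandes, and M. A. Mosteiro, ``Lower bounds for clear transmissions in radio networks,'' in \emph{Proc. LATIN}, 2006.
\bibitem{DFHS} E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, ``Combination can be hard: Approximability of the unique coverage problem,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{HBK} I.-H. Hou, V. Borkar, and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{Zin} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{ABH} J. Abernethy, P. L. Bartlett, and E. Hazan, ``Blackwell approachability and no-regret learning are equivalent,'' in \emph{Proc. COLT}, 2011.
\end{thebibliography}
\end{document}
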